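# The Approximation Threshold of Minimum-Delay In-Network Computation with Equal-Size Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function is evaluated inside a network by assigning each of the $p$ operations of a directed acyclic graph (DAG) to a node. Links have symmetric delays, processing delays depend arbitrarily on the operation and the node, and there are no capacity limits. We determine how well the delay can be minimized when all messages have the same size. Let
$$\rho(p)=3^{\sqrt{(2/3)\log_3 p}}=\exp\big(0.8558\ldots\cdot\sqrt{\ln p}\,\big).$$
We give a deterministic polynomial-time $\rho(p)^{1+o(1)}$-approximation. For every fixed $\varepsilon\in(0,1)$, no polynomial-time algorithm has ratio $\rho(p)^{1-\varepsilon}$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log N)})$. In the same model, and with no complexity assumption, the largest speedup obtainable by computing operations at several nodes is also $\rho(p)^{1+o(1)}$.

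## I. Introduction

### A. Background

Sensor networks, distributed databases and dataflow systems must decide where each step of a computation will run. A remote node may perform a step quickly, but the operands have to travel to it. When a value is used by several later steps, one placement has to suit all of them.

Vyavahare, Limaye and Manjunath [1] model this decision as the embedding of a computation DAG in a weighted network. They consider two objectives. The first, total cost, goes back to Stone [2] and is a form of metric labeling, for which Kleinberg and Tardos gave a polylogarithmic approximation [3]. The second, MinDelay, is the time at which the answer reaches the sink. It is a maximum over possibly exponentially many paths, so a bound on the expected length of each edge does not control it.

In [1], MinDelay is solved for computation trees, and a factor $k^2$ is stated for layered graphs of width $k$, with running time exponential in $k$. That paper also takes up the approximability of unweighted DAGs, in which all messages have one size, and states a lower bound of $100/99$ (see Remark 1). Ait Aba, Munier Kordon and Pallez [4] prove NP-completeness of a two-node version with communication costs. We know of no earlier superconstant hardness, and no earlier $p^{o(1)}$-approximation, for unweighted DAGs.

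A related line of work asks how much delay is saved by running an operation more than once [5]. For related machines that run one job at a time and have a uniform communication delay, Maiti et al. [6] bound this saving by a polylogarithmic factor, provided the makespan is at least the delay. Rajaraman, Stalfa and Yang [7] treat additive job and machine delays, and list metric delays as open in their capacitated model. Replication is studied in further models in [8], [9]. In the model of [1], the saving turns out to exceed every power of $\log p$ and to coincide with the approximation threshold.

### B. Organization of the Paper

Section II defines the problem. All results concern unweighted DAGs.

Section III contains the lower bounds. Recomputation can save a factor $\rho(p)/(\log p)^{O(1)}$ (Theorem 1). Approximation within $\rho(p)^{1-\varepsilon}$ is impossible in polynomial time unless NP has $N^{O(\log N)}$-time algorithms (Theorem 2).

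Section IV gives an algorithm whose embedding is within $\rho(p)^{1+o(1)}$ of the best delay achievable even with recomputation (Theorem 3). This matches both lower bounds, including the constant in the exponent. Section V discusses the scope of the results.

The constant has a simple origin. A choice among $k$ parts of the network can multiply a ratio $r$ by $k$, at the price of about $r^k$ copies of the instance. The best integer $k$ maximizes $k^{1/k}$, and is therefore $3$.

Several ideas come from elsewhere. The functions $g_\omega$ of Section II are DAG versions of work functions for metrical task systems. The adversary that charges the occupied state is from [10], and recursion over ultrametrics is familiar from online lower bounds such as [11]. Our algorithm uses perturbed leaders [12], exponential shifts [13], and a discrete version of a bound on near ties from [14]. Lemma 3 includes a discrete analogue of the mountain-pass deformation argument [15]. The only nonelementary result used without proof is a theorem of Guruswami and Lee [16].

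## II. Preliminaries

The network is a connected undirected graph on a node set $V$, with nonnegative link delays and shortest-path distance $d$. The computation graph $\mathcal G=(\Omega,\Gamma)$ is a DAG with $p$ vertices. Its sources are the vertices without predecessors, and every vertex has a path to the sink $\omega_p$. Performing $\omega$ at node $u$ takes time $P(\omega,u)\ge0$. Input numbers are rational.

Each source has a prescribed node, where it takes time zero. The sink has a prescribed node $t$. We set $P=\infty$ for these vertices at all other nodes.

**Definition 1.** An *embedding* is a map $\mathcal E:\Omega\to V$ that respects the prescribed nodes. The delay of an edge $(\nu,\omega)$ is
$$d(\mathcal E(\nu),\mathcal E(\omega))+P(\omega,\mathcal E(\omega)).$$
The delay of $\mathcal E$ is the largest total delay of a source–sink path. *Unweighted MinDelay* asks for an embedding of minimum delay, denoted $\mathrm{OPT}$.

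This is the delay defined in [1] with all edge weights of $\mathcal G$ equal to one.

**Remark 1.** If processing delays do not depend on the node, the triangle inequality shows that placing all non-source vertices at $t$ is optimal. The $100/99$ bound in [1] is stated for unit processing delays, and its reduction treats a node as running one task at a time. Definition 1 has no such constraint, and we do not use that bound.

Now allow *recomputation*: an operation may run at many nodes, and each copy may take an operand from any copy of the predecessor. Define
$$f_\omega(u)=P(\omega,u)+\max_{(\nu,\omega)\in\Gamma}g_\nu(u),\qquad g_\omega(u)=\min_{u'}\big(f_\omega(u')+d(u',u)\big),$$
where an empty maximum is zero. By induction, $f_\omega(u)$ is the earliest time at which $\omega$ can finish at $u$, and $g_\omega(u)$ is the earliest time at which its value can be available there. Running every operation everywhere attains these times. The optimal delay with recomputation is thus
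$$L=f_{\omega_p}(t)\le\mathrm{OPT}.$$

Each $g_\omega$ is $1$-Lipschitz and $g_\omega\le f_\omega$. The definitions therefore give
$$g_\nu\le g_\omega\quad\text{for }(\nu,\omega)\in\Gamma,\qquad \min_u(f_\omega+\pi)(u)=\min_u(g_\omega+\pi)(u)\tag{1}$$
for every $1$-Lipschitz $\pi:V\to\mathbb R$. In particular, $g_\omega(t)\le L$.

## III. Hardness of Embedding

### A. Boards

**Definition 2.** A *board* is a finite DAG with an entry and an exit, in which every vertex lies on an entry–exit path. Each edge is either a *link* or a *step* of type $1$, $2$ or $3$. A *coloring* assigns a color in $\{1,2,3\}$ to each vertex. A step of type $k$ is *unpaid* if its ends have the same color and this color is not $k$. Otherwise it is *paid*.

Given boards $B_1,\dots,B_h$ and positive integers $r_1,\dots,r_h$, put $R_0=1$ and $R_j=r_jR_{j-1}$. We build an instance as follows.

The network $V_0$ is one node. The network $V_j$ consists of three copies of $V_{j-1}$, called its *thirds*. Nodes in different thirds are at distance $R_{j-1}$, so the distance is an ultrametric. The *base node* of $V_j$ is the base node of its first third.

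The graph $\mathcal G_0$ is a path consisting of an entry, an operation of delay $1$, and an exit. To obtain $\mathcal G_j$, replace each step of $B_j$ by a copy of $\mathcal G_{j-1}$ whose entry and exit are the ends of the step. For a step of type $k$, the copy keeps its processing delays on the $k$th third and has zero processing delays on the other two. Links remain ordinary edges. Entries, exits and all other board vertices take time zero everywhere.

The source and sink are the entry and exit of $\mathcal G_h$. Both are prescribed at the base node of $V_h$.

**Lemma 1.**

(a) Suppose that, for each $j$, every coloring of $B_j$ has an entry–exit path with at least $r_j$ paid steps. Then $\mathrm{OPT}\ge R_h$.

(b) Suppose that each $B_j$ has a coloring in which the entry and exit have color $1$, all steps are monochromatic, and every entry–exit path satisfies
$$\#\text{paid steps}+3^{j-1}\cdot\#\text{links}\le y_j,$$
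where $r_j\le3y_j$. Then $\mathrm{OPT}\le y_1\cdots y_h$.

*Proof.* (a) We show by induction that every map of $\mathcal G_j$ into $V_j$, with no prescribed nodes, has delay at least $R_j$. This is clear for $j=0$. For $j\geq1$, color each board vertex by the third that contains it, and consider a paid step of type $k$. If its copy of $\mathcal G_{j-1}$ lies within the $k$th third, induction applies. Otherwise the copy meets two thirds, so some entry–exit path of the copy crosses between thirds. In both cases the copy has an entry–exit path of delay at least $R_{j-1}$. Concatenating gives $R_j$.

(b) Put $Y_j=y_1\cdots y_j$, so that $R_j\le3^jY_j$. Place board vertices of color $k$ at the base node of the $k$th third. Embed the copy on each paid step inductively, with delay at most $Y_{j-1}$. Place the whole copy on an unpaid step at the node of its ends, with delay zero. A link has delay at most $R_{j-1}\le3^{j-1}Y_{j-1}$. The total is at most $y_jY_{j-1}$. ∎

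### B. The Gain from Recomputation

For $x\in\mathbb Z^3$, call $x_1+x_2+x_3$ its *height*. Write $\mathbf e_k$ for the unit vectors and $\mathbf 1=(1,1,1)$. Inequalities between vectors are coordinatewise.

**Theorem 1.** For every sufficiently large $p$, some unweighted instance with $p$ vertices has $\mathrm{OPT}/L\ge\rho(p)/(\log p)^{O(1)}$.

*Proof.* Let $T_j=j^23^{j-1}$ and $r_j=3T_j$. The board $B_j$ has the nonnegative lattice points of height at most $3T_j$, with steps $x\to x+\mathbf e_k$ of type $k$. Its entry is $0$, and links join the points of height $3T_j$ to the exit. At a vertex of color $k$, the outgoing step of type $k$ is paid. Lemma 1(a) gives $\mathrm{OPT}\ge R_h$.

Set $L_0=1$ and $L_j=T_jL_{j-1}+R_{j-1}$. We claim that, once the entry value of $\mathcal G_j$ is available throughout $V_j$, recomputation makes the exit value available throughout $V_j$ within time $L_j$. Indeed, the $k$th third evaluates a step of type $k$ in time $L_{j-1}$ and every other step in time zero. It therefore has the value of $x$ by time $x_kL_{j-1}$. At height $3T_j$ some $x_k$ is at most $T_j$, and that third sends the value to the others.

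Since $L_j\ge T_jL_{j-1}$, we have $R_j\le3^jL_j$. Hence $L_j\le(1+j^{-2})T_jL_{j-1}$. As $\prod_j(1+j^{-2})<4$, this gives $R_h/L_h\ge3^h/4$. Distributing the source value takes time at most $R_{h-1}\le L_h$, so $\mathrm{OPT}/L\ge3^h/8$.

Level $j$ multiplies the number of vertices by $O(T_j^3)$. Thus $\mathcal G_h$ has at most $3^{3h^2/2+O(h\log h)}$ vertices, which is at most $p$ for some $h=\log_3\rho(p)-O(\log\log p)$. To reach exactly $p$ vertices, subdivide an edge by operations that take time zero. ∎

### C. The Reduction

**Theorem 2.** Fix $\varepsilon\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log N)})$, unweighted MinDelay has no polynomial-time $\rho(p)^{1-\varepsilon}$-approximation. For each fixed $h\geq1$, it is NP-hard to approximate within any constant smaller than $3^h$ on networks of $3^h$ nodes. Both statements hold with one source, ultrametric distances and processing delays in $\{0,1\}$.

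Let $q\ge96$ be a multiple of $6$. Call a $q$-uniform hypergraph *balanced* if its vertices can be given six labels so that each label occurs at least $q/6-1$ times in every hyperedge. It is *2-colorable* if some two-coloring leaves no hyperedge monochromatic. We use the following special case of the main theorem of [16].

**Fact (Guruswami–Lee).** For each such fixed $q$, it is NP-hard to distinguish balanced $q$-uniform hypergraphs from those that are not 2-colorable.

Fix a hypergraph with $N$ hyperedges. In the board of Theorem 1, every coloring allows one paid step per unit of height. We will nearly preserve this when the hypergraph is not 2-colorable. When it is balanced, some coloring will allow only one paid step per three units. The construction merges the three coordinates in two stages, along the lattices
$$X_3=\mathbb Z^3,\qquad X_2=\{x\in X_3:x_2=x_3\},\qquad X_1=\{x\in X_2:x_1=x_2\}.$$

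Fix a positive integer $c_3$, and put
$$c_{K-1}=4q^4c_K,\qquad \epsilon_3=0,\qquad \epsilon_{K-1}=\epsilon_K+46/q\qquad(K=3,2).$$
We define infinite graphs $\mathcal F_3,\mathcal F_2,\mathcal F_1$ made of steps and links. Each vertex has a position in $\mathbb Z^3$. For each $x\in X_K$, one vertex of $\mathcal F_K$ at position $x$ is its *terminal* $x$. The *gain* of a path is its increase in height.

The graph $\mathcal F_3$ is $\mathbb Z^3$, with a step $x\to x+\mathbf e_k$ of type $k$ for all $x$ and $k$.

To construct $\mathcal F_{K-1}$ from $\mathcal F_K$, set $c=c_K$, $w=qc$ and $M=q^2w$. Also set
$$v=(0,1,-1),\ \ \xi(x)=x_2-x_3\quad(K=3);\qquad v=(2,-1,-1),\ \ \xi(x)=x_1-x_2\quad(K=2).$$
Then $v\in X_K$ has height zero, and $X_{K-1}=\{x\in X_K:\xi(x)=0\}$.

For each hyperedge $e=(a_1,\dots,a_q)$, index $i\le q$ and sign $s=\pm1$, take a copy $S(e,i,s)$ of $\mathcal F_K$. We call it a *sheet*, and call $a_i$ its *owner*. Add a new vertex, called a *hub*, at each point of $X_{K-1}$. Between hubs and terminals of sheets, add all links $x\to x'$ allowed by the following table.

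| | From | To | Condition |
|---|---|---|---|
| (a) | hub | $S(e,1,s)$ | $x'\ge x+c\mathbf 1$ |
| (b) | $S(e,i,s)$, $i<q$ | $S(e,i+1,s)$ | $x'\in X_{K-1}$ and $x'\ge x-swv+c\mathbf 1$ |
| (c) | $S(e,q,s)$ | hub | $x'\ge x-swv+13w\mathbf 1$ |
| (d) | any sheet | hub, or any sheet with the same owner (including itself) | $x'\ge x+5qw\mathbf 1$ |

Finally, add a mirror image of this graph, obtained by negating positions and reversing edges, and identify hubs at equal positions. The result is $\mathcal F_{K-1}$, and its terminals are the hubs.

The following properties are immediate from the construction.

- $\mathcal F_K$ is invariant under translation by $X_K$.
- Every edge has positive gain and changes each coordinate by at most $q$ times its gain.
- Each position holds at most $(4qN+1)^2$ vertices, and each vertex has at most three outgoing steps.
- In $\mathcal F_3$ and $\mathcal F_2$, a path from a terminal $x$ to a terminal $x'$ has $x'\ge x$. For $\mathcal F_2$, this holds because no edge decreases $x_1$ or $x_2+x_3$.

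### D. Analysis of the Reduction

A *$k$-timetable* of $\mathcal F_K$ is a coloring with monochromatic steps, together with a time for every vertex, subject to two conditions. Terminal $x$ has time $x_k$. Time increases by at least $1$ on paid steps, at least $0$ on unpaid steps, and at least $c_3$ on links.

**Lemma 2.** If the hypergraph is balanced, each $\mathcal F_K$ has a $k$-timetable for $k=1,2,3$.

*Proof.* In $\mathcal F_3$, use the constant color $k$. To pass from $K$ to $K-1$, map the six labels to $\{1,2,3\}$ as follows.

- If $K=3$ and $k=1$, map all labels to $1$.
- If $K=3$ and $k\ne1$, map three labels to each of $2,3$.
- If $K=2$, map two labels to each of $1,2,3$.

Let $\kappa(a)$ be the image of the label of $a$. Then
$$x_{\kappa(a)}=x_k\quad(x\in X_{K-1}),\qquad\Big|\sum_{a\in e}v_{\kappa(a)}\Big|\le12.\tag{2}$$
For the second statement, remove $q/6-1$ vertices of each label. Their terms sum to zero, and six terms remain.

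Give $S(e,i,s)$ a $\kappa(a_i)$-timetable, with all times shifted by
$$o_i=sw\sum_{i'<i}v_{\kappa(a_{i'})},\qquad |o_i|\le2qw.$$
Give hub $x$ color $1$ and time $x_k$. By (2), a link (a) increases time by at least $c$. For a link (b), the time at its head is
$$x'_{\kappa(a_i)}+o_i+swv_{\kappa(a_i)}\ \ge\ x_{\kappa(a_i)}+o_i+c.$$
A link (c) increases time by at least $13w-12w$, and a link (d) by at least $5qw-4qw$. All these increases are at least $c_3$. In the mirror image, keep the colors and negate the times. The two halves agree on hubs. ∎

Given a coloring, a *leg* of $\mathcal F_K$ is a path between terminals with some gain $\gamma\in[1,c_K]$ and at least $(1-\epsilon_K)\gamma$ paid steps.

**Lemma 3.** If the hypergraph is not 2-colorable, then in every coloring of $\mathcal F_K$, each terminal starts a leg and ends a leg.

*Proof.* In $\mathcal F_3$, use the outgoing and incoming steps whose type is the color of the terminal. In sheets that are copies of $\mathcal F_3$, we always use these one-step legs.

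Assume the statement for $K\in\{3,2\}$, and color $\mathcal F_{K-1}$. By translation and mirror symmetry, it suffices to find a leg starting at hub $0$. Define the *loss* of a path to be
$$(1-\epsilon_K)\cdot\text{gain}-\#\text{paid steps}.$$
Loss is additive and at most the gain. A leg of a sheet has loss at most zero. As $c_{K-1}=4qM$, we need a path from hub $0$ to another hub with
$$\text{gain}\le4qM,\qquad\text{loss}\le(46/q)\cdot\text{gain}.\tag{3}$$
For $x\in X_K$, let $x^+$ be the least point of $X_{K-1}$ with $x^+\ge x$. Its height exceeds that of $x$ by at most $2|\xi(x)|$.

**Walking through a hyperedge.** For each $e$ and $s$, start a walk by taking link (a) to terminal $c\mathbf 1$ of $S(e,1,s)$. Within a sheet, follow legs until one ends at a terminal $x$ with $s\xi(x)\ge w\xi(v)$. Then take link (b) to $(x-swv)^++c\mathbf 1$. From the last sheet, take link (c) to $(x-swv)^++13w\mathbf 1$ instead.

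Each sheet is entered with $\xi=0$, and a leg changes $\xi$ by at most its gain. So a completed sheet contributes gain at least $w$, and $|\xi(x-swv)|\le c$. The links (a) and (b) used gain at most $5c$ each, and link (c) gains at most $41w$. Before link (c), the accumulated loss at each endpoint of a leg is at most $5w$.

Stop the walk at the first of three events.

1. *It reaches a hub.* The gain is between $qw$ and $3qM+41w$, and the loss is at most $46w$. Thus (3) holds.
2. *It enters a sheet at a point $x$ of height greater than $M$.* Take link (d) to hub $x+5qw\mathbf 1$. The gain is between $q^2w$ and $4qM$, and the loss is at most $20qw$. Again (3) holds.
3. *A leg ends at height at least $3qM$.* Mark the owner of the current sheet with the sign $s$.

We may assume that every walk ends in the third way. Each hyperedge then contains a vertex marked $+$ and a vertex marked $-$. Some vertex has both marks, since otherwise the marks would extend to a proper 2-coloring.

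We obtain two chains of legs, $Q_+$ in a sheet $S$ and $Q_-$ in a sheet with the same owner. Both start at height at most $M$ and end at height at least $3qM$. Their starting points are nonnegative: they lie in $X_{K-1}$, height never decreases, and for $K=3$ neither does $x_1$ or $x_2+x_3$. Every endpoint of a leg of $Q_s$ is reached from hub $0$ with loss at most $M$, and satisfies
$$s\xi\le3w+c\le M.\tag{4}$$
We use these two chains to return to a hub.

**The case $K=3$.** Call a point of $S$ *low* if it can be reached from hub $0$ with loss at most $7M$. Call two points of equal height *adjacent* if they differ by some $\mathbf e_i-\mathbf e_j$. Connectivity below refers to this adjacency.

For a low point $x$, let $\Sigma(x)$ be the set of low points among $x+\mathbf e_1,x+\mathbf e_2,x+\mathbf e_3$. Its members are pairwise adjacent. It is nonempty, because a paid step has loss zero. Moreover,
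$$\Sigma(x)\cup\Sigma(x')\text{ is connected whenever }x,x'\text{ are low and adjacent.}\tag{5}$$
Indeed, if $x$ and $x'$ have the same color $k$, then $x+\mathbf e_k$ and $x'+\mathbf e_k$ are low and adjacent. If their colors differ, their common successor differs in color from one of them. That step is paid, so the common successor is in both sets.

Since $5qw\le M$, links (d) reach all points of the translates $Q_\pm+M\mathbf 1$, regarded as paths in $S$, with loss at most $4M$. Their first points $b_\pm$ satisfy $M\mathbf 1\le b_\pm\le2M\mathbf 1$. The points $x\ge b_+$ of height $6M$ are therefore low. They form a connected set containing $2M\mathbf 1$, and the same holds for $b_-$.

Thus the two translates are joined by low points at height $6M$. By (5) and induction, they are joined at each later height up to $3qM$. Adjacent points differ in $\xi$ by at most $2$. By (4), some low point $x$ of height $3qM$ has $|\xi(x)|\le M$.

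Link (d) from $x$ to hub $x^++M\mathbf 1$ gains at most $5M$. The resulting path has loss at most $12M$ and gain between $3qM$ and $(3q+5)M$. This proves (3).

**The case $K=2$.** Follow legs of $S$ backward from terminal $(q+2)M\mathbf 1$ until the height is at most $7M$. Call this chain $Q_0$. Interpolate each of the three chains linearly between endpoints of legs, and write $Q(\tau)$ for the point of a chain $Q$ at height $\tau$. These curves are coordinatewise nondecreasing.

Choose the sign $s$ so that $s\xi(Q_0(7M))\le0$, and consider
$$\psi(\tau)=s\big[\xi(Q_s(\tau))-\xi(Q_0(\tau+6M))\big],\qquad M\le\tau\le3qM.$$
The point $Q_s(M)$ is nonnegative and has height $M$, so $\psi(M)\ge-M$. By (4), $\psi(3qM)\le M$. Continuity gives a $\tau$ with $|\psi(\tau)|\le M$. Since $\xi(v)=3$,
$$Q_0(\tau+6M)-Q_s(\tau)=2M\mathbf 1+\beta v\ge M\mathbf 1\qquad\text{for some }|\beta|\le M/3.$$

Hence a link (d) joins the last leg endpoint of $Q_s$ at height at most $\tau$ to the first leg endpoint of $Q_0$ at height at least $\tau+6M$. This link gains at most $6M+2c$. Follow $Q_0$ to its end and take link (d) to hub $(q+3)M\mathbf 1$. The total loss is at most $12M$ and the gain is $3(q+3)M$. This proves (3). ∎

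*Proof of Theorem 2.* For $j=1,\dots,h$, use $\mathcal F_1$ with $c_3=3^{j-1}$, and put $T=qc_1$. Keep the part lying on paths from terminal $0$ to terminals $\tau\mathbf 1$ with $0\le\tau\le T$. Link the surviving terminals to a new exit. This is the board $B_j$.

All retained coordinates have absolute value at most $3qT$. So $B_j$ has $O_q(N^227^j)$ vertices and steps, and can be built in time polynomial in that bound. Put
$$r_j=3(q-93)c_1,\qquad y_j=(q+1)c_1.$$

If the hypergraph is balanced, take the $1$-timetable from Lemma 2 and give the exit color $1$. The quantity in Lemma 1(b) is at most $T+c_3\le y_j$ on every path.

If the hypergraph is not 2-colorable, then in any coloring we can concatenate legs from terminal $0$ to a height in $(3T-c_1,3T]$. This path has at least $(1-92/q)(3T-c_1)\ge r_j$ paid steps.

By Lemma 1, the optima in the two cases are separated by the factor
$$\Big(3\cdot\frac{q-93}{q+1}\Big)^h.\tag{6}$$
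For fixed $h$ the reduction is polynomial, and (6) tends to $3^h$ as $q$ grows. This proves the second statement.

For the first, fix $q$ so that (6) is at least $3^{(1-\varepsilon/2)h}$. The number of operations satisfies
$$\log_3p\le\tfrac32h^2+O_q(h\log N).$$
Take $h=\lceil C\log N\rceil$ with $C$ a sufficiently large constant. Then $\rho(p)\le3^{(1+\varepsilon/2)h}$, so (6) exceeds $\rho(p)^{1-\varepsilon}$. The instance is built in time $N^{O(\log N)}$. The assumed approximation would therefore decide the problem in the Fact within time $N^{O(\log N)}$. ∎

## IV. $\mathcal G$ is an Arbitrary Unweighted DAG

If $L=0$, placing each $\omega$ at a minimizer of $f_\omega(u)+d(u,t)$ gives delay zero. Assume from now on that $L>0$.

**Algorithm overview.** Each operation will be placed at a minimizer of $f_\omega$ plus a penalty. Penalties are built over a sequence of time scales, and operations that share the beginning of a penalty end up close together. Small shifts make it rare for many penalties to be nearly tied. When a tie does occur, the algorithm keeps all the tied penalties for several more scales before choosing. A tie that lasts this long is charged to the resulting decrease in the number of operations that share it.

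**Algorithm description.** Set
$$H=\lceil\log_2p\rceil+3,\quad\lambda=3^{\lceil H^{1/4}\rceil},\quad Z=2\lambda H,\quad\Lambda=H^3Z,\quad\delta_j=L\Lambda^{-j}.$$
Let $\ell(m)$ be the least positive integer with $\rho(m)\le\lambda^{\ell(m)}$. It can be found by integer comparisons, and $\lambda^{\ell(m)-1}\le\rho(m)$.

A *plan* of length $j\le H$ is a sequence $\alpha=((u_1,\eta_1),\dots,(u_j,\eta_j))$ of nodes and nonnegative shifts. Its penalty and its value at $\omega$ are
$$\pi_\alpha(u)=\sum_{i=1}^j\Big(\eta_i+\frac{d(u,u_i)}H\Big),\qquad F_\alpha(\omega)=\min_u\big(f_\omega(u)+\pi_\alpha(u)\big).$$
The penalty is $1$-Lipschitz. By (1), $F_\alpha$ is nondecreasing along the edges of $\mathcal G$. For a set $A$ of plans, put $F_A=\min_{\alpha\in A}F_\alpha$.

A *group* of level $j$ is a triple $(U,A,m)$. Here $U\subseteq\Omega$ is nonempty, $A$ is a nonempty set of plans of length $j$, and $|U|\le m\le p$. We require two invariants.

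- **(I1)** The values of $F_A$ on $U$ differ by at most $\delta_j$.
- **(I2)** All plans in $A$ agree in their first $j-\ell(m)$ entries.

A prefix of nonpositive length is understood to be empty. The shifts come from the next lemma, which is proved in the Appendix.

**Lemma 4.** Let $y_\omega\in\mathbb Z^C$ for $\omega\in U$, where $1\le|C|\le p$. In deterministic polynomial time one can find $z\in\{0,\dots,Z-1\}^C$ such that
$$\sum_{\omega\in U}\lambda^{k_\omega-1}\le4|U|,\tag{7}$$
where $k_\omega$ is the number of coordinates at which $y_\omega+z$ is minimal.

**Algorithm 1.** Start with the level-$0$ group $(\Omega,\{\text{empty plan}\},p)$. Split each group $(U,A,m)$ of level $j<H$ as follows.

1. For each $\omega\in U$, choose a pair $(\alpha,u)\in A\times V$ attaining $F_A(\omega)$. Let $C$ be the set of chosen pairs.
2. Divide $[\min_UF_A,\infty)$ into half-open *slots* of length $\sigma=\delta_j/(HZ)$. Divide each slot into $H^2$ *ticks*, each of length $\delta_{j+1}$.
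3. For $(\alpha,u)\in C$, let $y_\omega(\alpha,u)$ be the index of the slot containing the value at $\omega$ of $\alpha$ extended by $(u,0)$. Apply Lemma 4. Let $B$ consist of the plans $\alpha$ extended by $(u,\sigma z(\alpha,u))$, for $(\alpha,u)\in C$.
4. The *tick of $\omega$* is the one containing $F_B(\omega)$. Its *tie set* consists of the plans in $B$ whose value at $\omega$ lies in the same slot as $F_B(\omega)$. Partition $U$ into *cells* according to tick and tie set.
5. For a cell of size $m'$, partition its tie set into classes according to the first $j+1-\ell(m')$ entries, and order the classes. Assign each $\omega$ in the cell to the first class $A'$ for which $F_{A'}(\omega)$ lies in the cell's tick. If $A'$ receives a nonempty set $U'$, create the child $(U',A',m')$.

In each group $(U,A,m)$ of level $H$ and for each $\omega\in U$, choose $(\alpha,u)$ attaining $F_A(\omega)$. Set $\mathcal E(\omega)=u$.

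### A. Analysis of Algorithm 1

**Theorem 3.** For every unweighted instance, Algorithm 1 runs in deterministic polynomial time and returns an embedding of delay at most
$$\rho(p)\exp\big(O((\log p)^{1/4}\log\log p)\big)\cdot L.$$

The initial group satisfies (I1) because $0\le\min g_\omega\le L$. Step 5 ensures both invariants for every child. By (7), each tie set has at most $H$ members. Each level has at most $p$ groups, and all numbers have polynomial bit length, so the running time is polynomial. Prescribed nodes are respected because $f_\omega$ is infinite elsewhere.

The pair chosen for $\omega$ in step 1 gives the middle inequality in
$$F_A(\omega)\le F_B(\omega)\le F_A(\omega)+(Z-1)\sigma,\qquad F_{A'}(\omega)\le F_A(\omega)+\delta_j/H,\tag{8}$$
where $A'$ is the class receiving $\omega$. The last inequality follows because a tick is shorter than $\sigma$.

**Lemma 5.** An edge with both ends in a level-$j$ group $(U,A,m)$ has delay at most $4H\delta_j\Lambda^{\ell(m)+1}$.

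*Proof.* Let $(\alpha,u)$ be the final choice for a vertex $\omega$. Let $A_i$ be the plan set of its level-$i$ group. The length-$i$ prefix $\alpha^i$ of $\alpha$ belongs to $A_i$. Summing (8) gives
$$f_\omega(u)+\pi_\alpha(u)\le F_{A_i}(\omega)+\delta_i\qquad(0\le i\le H).\tag{9}$$
On the other hand, $f_\omega(u)+\pi_{\alpha^{i-1}}(u)\ge F_{A_{i-1}}(\omega)$. Hence the $i$th node $u_i$ of $\alpha$ satisfies $d(u,u_i)\le H\delta_{i-1}$.

Let $(\nu,\omega)$ be the edge, and put $\ell=\ell(m)$. If $j>\ell$, the plans of both ends share the node $u_{j-\ell}$, by (I2). The ends are therefore at distance at most $2H\delta_j\Lambda^{\ell+1}$. If $j\le\ell$, then (9) with $i=0$ and (1) place both ends within $2L$ of a source that has a path to $\nu$. Their distance is at most $4L$, and the same bound holds.

For the processing delay, (9), (1) and (I1) give
$$P(\omega,u)\le(f_\omega+\pi_{\alpha^j})(u)-(g_\nu+\pi_{\alpha^j})(u)\le F_A(\omega)+\delta_j-F_A(\nu)\le2\delta_j.\qquad∎$$

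Let $n_i(A)$ be the number of distinct length-$i$ prefixes in $A$, with $n_i(A)=1$ for $i\le0$. For a level-$j$ group with $\ell=\ell(m)$, define
$$\Phi=\prod_{i=j-\ell+1}^{j}n_i(A)^{1/\ell},\qquad\Psi=\delta_j\,\rho(m)\,H^{\ell}\,\Phi.$$
We call $\Psi$ the *weight* of the group. Note that $1\le\Phi\le|A|$.

**Lemma 6.** A directed path meets each group in a contiguous subpath. It meets at most $4H\Lambda$ children of a group. If the group has weight $\Psi$, these children have total weight at most $(1+1/H)^3\Psi$.

*Proof.* Suppose inductively that the path meets $U$ contiguously. All plan values are nondecreasing along it. Thus the tick never decreases, and within a slot the tie set can only shrink. Within a cell, the set of classes with a value in the tick can only shrink. Cells and children are therefore met contiguously.

By (I1) and (8), at most $HZ+Z$ slots occur. In each of them the path meets at most $H^2+H$ cells. It meets at most $\Lambda(1+1/H)^2$ cells in all, and each has at most $H$ children.

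Consider a cell of size $m'$ with a tie set $T$ of size $k$. Put $\ell'=\ell(m')\le\ell$. We claim that its children satisfy
$$\sum H^{\ell'}\Phi'\le k^{1/\ell}H^\ell\Phi.\tag{10}$$
If $\ell'<\ell$, this follows from $\sum\Phi'\le k\le H$. If $\ell'=\ell$, different classes share no prefix of length $j+1-\ell$ or more. Hölder's inequality gives
$$\sum_{A'}\prod_{i=j-\ell+2}^{j+1}n_i(A')^{1/\ell}\le\prod_{i=j-\ell+2}^{j+1}n_i(T)^{1/\ell}\le k^{1/\ell}\Phi,$$
since $n_{j+1}(T)=k$ and $n_i(T)\le n_i(A)$ for $i\le j$. This proves (10). The children of the cell thus have total weight at most
$$\frac\Psi\Lambda\cdot k^{1/\ell}\,\frac{\rho(m')}{\rho(m)}.\tag{11}$$

Call the cell *light* if $m'\le m\lambda^{-k}$. For a light cell, put $x=\log_3\rho(m)$ and $x'=\log_3\rho(m')$. Then
$$x^2-x'^2\ge\tfrac23k\log_3\lambda,\qquad x+x'\le2\ell\log_3\lambda,$$
so $x-x'\ge k/(3\ell)$. Every positive integer satisfies $k\le3^{k/3}$. Hence (11) is at most $\Psi/\Lambda$.

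Any other cell contributes more than $m/\lambda$ to the sum in (7), so there are fewer than $4\lambda$ such cells. For each of them, (11) is at most $H\Psi/\Lambda$. The total is at most
$$\big((1+1/H)^2+4\lambda H/\Lambda\big)\Psi\le(1+1/H)^3\Psi.\qquad∎$$

*Proof of Theorem 3.* Fix a source–sink path, and let $\ell_0=\ell(p)=O(H^{1/4})$. By Lemma 6, the groups that the path meets at any one level have total weight at most $e^3L\rho(p)H^{\ell_0}$.

Charge each edge of the path to the deepest group containing both ends. A group of level $j<H$ receives at most $4H\Lambda$ edges. Recall that $\Lambda=2H^4\lambda$ and $\lambda^{\ell-1}\le\rho(m)$. By Lemma 5, the total delay of these edges is at most
$$16H^2\delta_j\Lambda^{\ell+2}\le16H^2(2H^4)^{\ell_0+2}\lambda^3\,\Psi.$$
At most $p$ edges are charged to level $H$. Since $p\delta_H\le L$, their total delay is at most
$$4HL\Lambda^{\ell_0+1}\le4H(2H^4)^{\ell_0+1}\lambda^2\rho(p)L.$$
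Summing over the levels gives $\lambda^3H^{O(\ell_0)}\rho(p)L$, which is the stated bound. ∎

Theorems 1–3 together give the main conclusion.

**Corollary 1.** Over unweighted instances with $p$ operations and $L>0$, the supremum of $\mathrm{OPT}/L$ is $\rho(p)^{1+o(1)}$. Unweighted MinDelay can be approximated within $\rho(p)^{1+o(1)}$ in polynomial time. The exponent $1$ is optimal unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log N)})$.

## V. Discussion

### A. Messages of different sizes

In the weighted model of [1], the distance traveled on an edge is multiplied by the weight of that edge. Suppose the weights lie in $[W_{\min},W_{\max}]$, with $W_{\min}>0$. Running Algorithm 1 with distances scaled by $W_{\min}$ gives ratio $(W_{\max}/W_{\min})\rho(p)^{1+o(1)}$. The threshold is therefore unchanged when message sizes differ by at most a polylogarithmic factor in $p$.

### B. Remaining questions

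The sharp hardness bound uses a quasi-polynomial reduction. Under $\mathrm P\ne\mathrm{NP}$ alone, Theorem 2 excludes every constant ratio, and we do not know whether the full threshold follows. Our results also do not cover contention for nodes, as in [7], or for links, as in the last section of [1].

## References

[1] P. Vyavahare, N. Limaye and D. Manjunath, "Optimal embedding of functions for in-network computation: Complexity analysis and algorithms," arXiv:1401.2518, 2014.

[2] H. S. Stone, "Multiprocessor scheduling with the aid of network flow algorithms," *IEEE Trans. Software Eng.*, 1977.

[3] J. Kleinberg and É. Tardos, "Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields," *J. ACM*, 2002.

[4] M. Ait Aba, A. Munier Kordon and G. Pallez, "Scheduling on two unbounded resources with communication costs," *Euro-Par*, 2019.

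[5] C. H. Papadimitriou and M. Yannakakis, "Towards an architecture-independent analysis of parallel algorithms," *SIAM J. Comput.*, 1990.

[6] B. Maiti, R. Rajaraman, D. Stalfa, Z. Svitkina and A. Vijayaraghavan, "Scheduling precedence-constrained jobs on related machines with communication delay," *FOCS*, 2020.

[7] R. Rajaraman, D. Stalfa and S. Yang, "Scheduling under non-uniform job and machine delays," arXiv:2207.13121, 2022.

[8] B. Tahmasebi, M. A. Maddah-Ali, S. Parsaeefard and B. H. Khalaj, "Optimum transmission delay for function computation in NFV-based networks: The role of network coding and redundant computing," arXiv:1807.03337, 2018.

[9] P. A. Papp, T. Böhnlein and A. N. Yzelman, "Replication in graph partitioning and scheduling problems," arXiv:2605.00209, 2026.

[10] A. Borodin, N. Linial and M. Saks, "An optimal on-line algorithm for metrical task system," *J. ACM*, 1992.

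[11] Y. Bartal, B. Bollobás and M. Mendel, "Ramsey-type theorems for metric spaces with applications to online problems," *J. Comput. Syst. Sci.*, 2006.

[12] A. Kalai and S. Vempala, "Efficient algorithms for online decision problems," *J. Comput. Syst. Sci.*, 2005.

[13] G. L. Miller, R. Peng and S. C. Xu, "Parallel graph decompositions using random shifts," *SPAA*, 2013.

[14] M. Elkin and O. Neiman, "Efficient algorithms for constructing very sparse spanners and emulators," *SODA*, 2017.

[15] A. Ambrosetti and P. H. Rabinowitz, "Dual variational methods in critical point theory and applications," *J. Funct. Anal.*, 1973.

[16] V. Guruswami and E. Lee, "Strong inapproximability results on balanced rainbow-colorable hypergraphs," *Combinatorica*, 2018; also ECCC TR14-043.

## Appendix: Choosing the Shifts

*Proof of Lemma 4.* Put $\theta=1/(2\lambda)$. Let $G_c$, for $c\in C$, be independent with $\Pr[G_c\ge i]=(1-\theta)^i$ for integers $i\ge0$. Fix $\omega$, and let $k$ be the number of maximizers of $G_c-y_\omega(c)$.

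Generate these values using counters that start at $-y_\omega(c)$. Repeatedly choose a smallest live counter. Retire it with probability $\theta$, and otherwise add one to it. Counters retire in nondecreasing order of value.

For $i<|C|$, consider the moment when only $i$ counters remain live. The event $k\ge i+1$ requires each of them to retire the next time it is chosen. Hence $\Pr[k\ge i+1]\le\theta^i$, and
$$\mathbb E\,\lambda^{k-1}\le\sum_{i\ge0}(\lambda\theta)^i=2.$$

The probability that some $G_c$ is at least $Z$ is at most $pe^{-H}\le1/2$. Condition on all $G_c<Z$, and set $z(c)=Z-1-G_c$. The coordinates remain independent, and the left side of (7) has expectation at most $4|U|$.

Fix the coordinates one at a time without increasing this conditional expectation. For independent variables $Y_c=y_\omega(c)+z(c)$, some possibly already fixed,
$$\mathbb E\,\lambda^{k_\omega}=\sum_x\Big[\prod_c\big(\Pr[Y_c>x]+\lambda\Pr[Y_c=x]\big)-\prod_c\Pr[Y_c>x]\Big].$$
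The sum has at most $|C|Z$ nonzero terms, and all probabilities are rationals of polynomial bit length. Each conditional expectation is therefore computable exactly in polynomial time. ∎
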